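\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\m}{\mathfrak m}
\newcommand{\n}{\mathfrak n}
\newcommand{\fs}{\mathfrak s}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{defn}[prop]{Definition}
\newtheorem{rmk}[prop]{Remark}
\newtheorem{assumption}{Assumption}

\title{Error Rates of Regularized Detectors:\\ A Short High-Dimensional Analysis via Determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

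\begin{document}
\maketitle

\begin{abstract}
Chenchene, Baslamisli and Braca computed the miss-detection exponent of a ridge-regularized linear detector when dimension and sample size grow proportionally, and bounded the false-alarm exponent of a quadratic detector. Their proofs import deterministic equivalents for one resolvent and for a product of two resolvents. We prove both theorems, under the same hypotheses, without any limit theorem for random matrices. The main observation is exact: after weighting by a determinant to the power $-1/2$, the law of a quadratic form in the resolvent does not change if the Wishart matrix is replaced by a single chi-square variable. H\"older's inequality then removes the weight. The argument needs no resolvent expansion, Gaussian integration by parts, or concentration of measure.
\end{abstract}

\begin{figure}[h]
\centering
$\boxed{\,u^\top(A+W)^{-1}u\,}
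\ \xrightarrow{\ \text{same weighted law}\ }\
\boxed{\,u^\top(A+\chi I)^{-1}u\,}
\ \xrightarrow{\ \text{scalar tail bound}\ }\
\boxed{\,u^\top(A+rI)^{-1}u\,}$
\caption{Outline of the proof. The Wishart matrix $W$ is replaced by a chi-square variable $\chi$, and then by a deterministic number $r$.}
\end{figure}

\section{Introduction}

A detector trained on $n$ samples in dimension $p$ pays for estimating the noise covariance, and this cost persists when $p$ and $n$ grow together. Chenchene, Baslamisli and Braca \cite{cbb26} measure it through the exponential decay of the error probabilities. Their main formula \cite[Theorem 2.2]{cbb26} gives the decay rate of a regularized linear detector and explains its double-descent behavior. A companion result \cite[Theorem 3.2]{cbb26} treats a quadratic detector.

The difficulty in both results is to find the limits of quadratic forms in a regularized inverse sample covariance matrix. In \cite{cbb26} these limits come from the deterministic equivalents of Rubio and Mestre \cite{rm11} and Bach \cite{bach24}. For a known signal, the same forms determine the output signal-to-noise ratio of a diagonally loaded beamformer, whose limit goes back to Mestre and Lagunas \cite{ml06}. See also \cite{zx25} for detection and \cite{dw18} for discriminant analysis. For Gaussian data, the most direct derivation we know uses integration by parts and the Poincar\'e inequality \cite{hklnp06}; Rubio, Mestre and Hachem \cite{rmh12} apply it to exactly these forms in the complex case. Yaskov's short proof of the Marchenko--Pastur theorem \cite{yaskov16} concerns the eigenvalue distribution, which does not determine them.

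The resolvent proofs follow a common plan. They derive an approximate equation for the resolvent, control its error terms by a concentration inequality, and compare the approximate solution with the exact one. This suggests the following question:
\begin{center}
\textit{Can an exact finite-sample identity replace this analysis?}
\end{center}
We show that it can. The identity comes from the fact that, for each fixed vector $w$, a standard Wishart matrix $W$ satisfies $w^\top Ww\overset{d}{=}\chi\|w\|^2$, with $\chi$ a chi-square variable.

Three earlier ideas enter the proof. Writing a resolvent as a Gaussian integral and averaging inside it is the first step of the replica method \cite{bbp17}. Our identity is that average for one replica, and we take no replica limit. Weighting a sample by a determinant to obtain exact formulas is the idea behind the surrogate designs of Derezi\'nski, Liang and Mahoney \cite{dlm20}, who use the power $+1$ and a random sample size. Recovering a squared resolvent by differentiation is standard \cite{lp11,dw18}. Our contribution is to play the powers $-1/2$ and $+1$ against each other, so that two expectations control the original, unweighted sample. We have not seen this argument elsewhere.

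\subsection{Problem formulation}

\paragraph{Binary test} As in \cite{cbb26}, an observation $x\in\R^p$ has law $\cN(0,\Sigma)$ under $\cH_0$ and $\cN(s,\Sigma)$ under $\cH_1$. A training set, independent of $x$, supplies the estimates
\begin{equation}\label{eq:training}
\hat\Sigma=\tfrac1n\,\Sigma^{1/2}W\Sigma^{1/2}\,,\qquad \hat s\sim\cN(s,\Sigma/n_1)\,.
\end{equation}
Here $n_1$ counts the training samples from $\cH_1$, and $W=ZZ^\top$, where $Z\in\R^{p\times N}$ has independent $\cN(0,1)$ entries. Centering by the true means gives $N=n$. Centering one or both classes by their sample means gives $N=n-1$ or $N=n-2$. For a fixed $\lambda>0$, the two statistics are
\begin{align}
\hat T(x)&:=\hat s^\top(\hat\Sigma+\lambda I)^{-1}x\,,\label{eq:linear}\\
\hat T(x)&:=x^\top(\hat\Sigma+\lambda I)^{-1}x\,.\label{eq:quadratic}
\end{align}

\paragraph{Errors in high dimensions} For a threshold $\tau_p$, set $P_{FA}:=\P(\hat T>\tau_p\mid\cH_0)$ and $P_{MD}:=\P(\hat T\le\tau_p\mid\cH_1)$. Probabilities and moments of $\hat T$ are always conditional on the training set, and ``almost surely'' refers to the training set. Limits are taken as
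\begin{equation}\label{eq:regime}
p\to\infty\,,\qquad p/n\to\gamma\in[0,\infty)\,,\qquad N/n\to1\,,\qquad n_1\to\infty\,.
\end{equation}
We write $Q$ for the standard Gaussian tail function.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{An elementary deterministic equivalent:} Proposition \ref{prop:key} is a finite-sample bound for quadratic forms in $(A+W)^{-1}$, for any $A\succ0$. Its proof uses a Gaussian integral, the mean of a Gram determinant, the H\"older and arithmetic--geometric mean inequalities, and Stirling's formula.
\item \textbf{Self-contained proofs of the error rates:} From this one bound we obtain both theorems of \cite{cbb26}, restated here as Theorems \ref{thm:linear} and \ref{thm:quadratic}. None of the cited results is used in the proofs.
\end{enumerate}

\subsection{Assumptions and definitions}

Let $v_1,\dots,v_p$ be an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\xi_1,\dots,\xi_p$.

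\begin{assumption}\label{ass:1}
There are constants $0<a\le b$ with $aI\preceq\Sigma\preceq bI$, and $\|s\|^2=O(p)$. The measures $\frac1p\sum_i\delta_{\xi_i}$ and $\frac1p\sum_i(v_i^\top s)^2\delta_{\xi_i}$ converge weakly to $H$ and $\nu_s$, respectively.
\end{assumption}

\begin{defn}[Observables]
For $k=1,2$ and $\kappa>0$, let
\[
\m_k(\kappa):=\int\Big(\frac{\xi}{\xi+\kappa}\Big)^k\diff H(\xi)\,,\qquad
\n_k(\kappa):=\int\Big(\frac{\xi}{\xi+\kappa}\Big)^k\,\frac{\diff\nu_s(\xi)}{\xi}\,.
\]
\end{defn}

These are the observables of \cite{cbb26}, where $\xi^{-1}\diff\nu_s$ is written $\mathsf{dSNR}\diff H$. From now on $\kappa$ is the positive solution of the Silverstein equation
\begin{equation}\label{eq:silverstein}
\lambda/\kappa+\gamma\,\m_1(\kappa)=1\,,
\end{equation}
and $\m_k,\n_k$ are evaluated at this $\kappa$. The solution exists and is unique, since the left side decreases continuously and strictly from $\infty$ to $0$.

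\paragraph{Random matrix theory} All that we need about $W$ is the next bound, which is proved in Appendix \ref{app:key}.

\begin{prop}\label{prop:key}
Let $p,N\ge1$, let $A\succ0$ and $u\in\R^p$ be deterministic, and put $F(Y):=u^\top(A+Y)^{-1}u$ for $Y\succeq0$. Let $r>0$ be the unique solution of
\begin{equation}\label{eq:r}
r+r\tr(A+rI)^{-1}=N\,.
\end{equation}
Then, with an absolute constant $C$, for all $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:key}
\P\big(|F(rI)-F(W)|>\varepsilon F(W)\big)\le C\sqrt N\,e^{-r\varepsilon^2/12}\,.
\end{equation}
\end{prop}

The number $r$ plays the role of the residual degrees of freedom. For $A=0$ and $N>p$, equation \eqref{eq:r} gives $r=N-p$, in agreement with the classical law $\|u\|^2/(u^\top W^{-1}u)\sim\chi^2_{N-p+1}$ \cite[Theorem 3.2.12]{muirhead}.

\section{Linear decision statistics}\label{sec:linear}

The statistic \eqref{eq:linear} has a Gaussian law, say $\cN(0,\hat\sigma^2)$ under $\cH_0$ and $\cN(\hat\mu,\hat\sigma^2)$ under $\cH_1$. Its performance is therefore determined by the deflection $\hat d:=\hat\mu/\hat\sigma$.

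\begin{prop}[{\cite[Proposition 2.1]{cbb26}}]\label{prop:linear}
Under Assumption \ref{ass:1}, almost surely,
\[
\frac{\hat\mu}{p}\to\frac{\kappa}{\lambda}\,\n_1\,,\qquad
\frac{\hat\sigma^2}{p}\to\frac{\kappa^2}{\lambda^2}\,\frac{\n_2}{1-\gamma\m_2}\,.
\]
\end{prop}

\begin{thm}[{\cite[Theorem 2.2]{cbb26}}]\label{thm:linear}
Let Assumption \ref{ass:1} hold, and choose $\tau_p$ so that the statistic \eqref{eq:linear} has $P_{FA}=\alpha\in(0,1)$. Then, almost surely,
\begin{equation}\label{eq:rate}
-\lim_{p\to\infty}\frac1p\log P_{MD}=\lim_{p\to\infty}\frac{\hat d^2}{2p}=R_{\gamma,\lambda}:=\frac12\,\frac{\n_1^2}{\n_2}\,(1-\gamma\m_2)\,,
\end{equation}
where $\n_1^2/\n_2$ is read as $0$ if $\nu_s=0$. The roles of $P_{FA}$ and $P_{MD}$ may be exchanged.
\end{thm}

\paragraph{Insights from the proof} The proofs are in Appendix \ref{app:linear}. The Silverstein equation is the limit of \eqref{eq:r}, which is the condition under which our estimates for the two powers of the determinant cancel. The factor $1-\gamma\m_2$ is the derivative of an explicit scalar change of variable, so no formula for a product of resolvents is needed.

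\section{Quadratic decision statistic}\label{sec:quadratic}

Let $\hat\mu_j$ and $\hat\sigma_j^2$ be the mean and variance of the statistic \eqref{eq:quadratic} under $\cH_j$.

\begin{prop}[{\cite[Proposition 3.1]{cbb26}}]\label{prop:quadratic}
Under Assumption \ref{ass:1}, almost surely, for $j=0,1$,
\[
\frac{\hat\mu_j}{p}\to\mu_{j,\infty}:=\frac\kappa\lambda\,(\m_1+j\,\n_1)\,,\qquad
\frac{\hat\sigma_j^2}{p}\to\frac{\kappa^2}{\lambda^2}\,\frac{2\m_2+4j\,\n_2}{1-\gamma\m_2}\,.
\]
\end{prop}

The decay of $P_{FA}$ also depends on the spectrum of the whitened matrix
\begin{equation}\label{eq:M}
M:=\Sigma^{-1/2}(\hat\Sigma+\lambda I)\Sigma^{-1/2}=\tfrac1nW+\lambda\Sigma^{-1}\succeq(\lambda/b)I\,.
\end{equation}
The following hypothesis is Assumption 3 of \cite{cbb26}.

\begin{assumption}[No spectral outliers]\label{ass:2}
Almost surely, the empirical spectral distribution of $M$ converges weakly to a probability measure $\nu$, and $\lambda_{\min}(M)\to T:=\inf\supp\nu$.
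\end{assumption}

Let $\fs(z):=\int(\xi-z)^{-1}\diff\nu(\xi)$. Let $\underline\fs$ equal $\fs$ on $(-\infty,T]$ and $+\infty$ on $(T,\infty)$, and put $\underline\fs^{[-1]}(y):=\inf\{z\in\R:\underline\fs(z)\ge y\}$. Finally, define
\[
\Lambda^{(0)}(\theta):=\limsup_{p\to\infty}\frac1p\log\E\big[e^{\theta\hat T}\mid\cH_0\big]\,,\qquad
I^{(0)}(y):=\sup_{\theta\in\R}\big(\theta y-\Lambda^{(0)}(\theta)\big)\,.
\]
The proof in Appendix \ref{app:quadratic} shows that the upper limit is a limit for every $\theta\ne T/2$.

\begin{thm}[{\cite[Theorem 3.2]{cbb26}}]\label{thm:quadratic}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold. Fix $\beta\in(0,1)$ and use the statistic \eqref{eq:quadratic} with $\tau_p=\hat\mu_1+\hat\sigma_1Q^{-1}(1-\beta)$. Almost surely, $P_{MD}\to\beta$ and
\[
\limsup_{p\to\infty}\frac1p\log P_{FA}\le-I^{(0)}(\mu_{1,\infty})=-\frac12\int_{\mu_{0,\infty}}^{\mu_{1,\infty}}\underline\fs^{[-1]}(y)\diff y\,.
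\]
\end{thm}

\paragraph{Limitations} We use Gaussian data, as do the two theorems of \cite{cbb26}. That paper also remarks that the moment limits in Proposition \ref{prop:linear} extend to sub-Gaussian data, and our method does not give this extension. The factor $\sqrt N$ and the constant $12$ in \eqref{eq:key} are not optimized. Quantitative deterministic equivalents for more general data can be found in \cite{cm24,mm26,sd26}.

\section{Conclusions}

For Gaussian training data, both error rates follow from two determinant averages and a one-dimensional tail estimate. The underlying bound has relative error and involves neither the dimension nor the condition number of $A$. It may therefore also be useful for the degenerate covariance models left open in \cite{cbb26}.

\appendix
\section*{Supplementary Material}

\section{Preliminaries}\label{app:key}

In this appendix $A$, $u$ and $F$ are as in Proposition \ref{prop:key}, the eigenvalues of $A$ are $a_1,\dots,a_p$, and $\chi$ is a chi-square variable with $N$ degrees of freedom.

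\subsection{Two determinant averages}

\begin{lem}\label{lem:identity}
For every Borel set $B\subset\R$,
\[
\E\big[\det(A+W)^{-1/2}\,\one_{\{F(W)\in B\}}\big]=\E\big[\det(A+\chi I)^{-1/2}\,\one_{\{F(\chi I)\in B\}}\big]\,.
\]
\end{lem}
\begin{proof}
For $Y\succeq0$ and $\theta\in\R$, completing the square gives
\[
\det(A+Y)^{-1/2}\,e^{\theta^2F(Y)/2}=(2\pi)^{-p/2}\int_{\R^p}\exp\big(\theta u^\top w-\tfrac12w^\top Aw-\tfrac12w^\top Yw\big)\diff w\,.
\]
For fixed $w$, the variable $w^\top Ww=\|Z^\top w\|^2$ has the law of $\chi\|w\|^2$. By Tonelli's theorem, the display has the same expectation for $Y=W$ as for $Y=\chi I$. Thus the two sides of the claim, viewed as finite measures on $[0,F(0)]$, give the same integral to $x\mapsto e^{kx}$ for $k=0,1,2,\dots$. Polynomials in $e^x$ are dense among the continuous functions on this interval, so the measures coincide.
\end{proof}

The next estimate also follows by keeping one term of the Poisson average in \cite{dlm20}. We prove it directly.

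\begin{lem}\label{lem:det}
For every $r>0$, we have $\E\det(A+W)\le N!\,e^r\,r^{-N}\det(A+rI)$.
\end{lem}
\begin{proof}
The law of $W$ is invariant under orthogonal conjugation, so we may take $A$ diagonal. Expanding in principal minors,
\[
\det(A+W)=\sum_{J\subset\{1,\dots,p\}}\det(W_{JJ})\prod_{i\notin J}a_i\,.
\]
The minor $\det(W_{JJ})$ is the Gram determinant of $j=|J|$ independent standard Gaussian vectors in $\R^N$. It vanishes if $j>N$. Otherwise it is the product of the squared distances of each vector from the span of the previous ones, and these have conditional means $N,N-1,\dots,N-j+1$. Since $r^{N-j}/(N-j)!\le e^r$,
\[
\E\det(W_{JJ})=\frac{N!}{(N-j)!}\le N!\,e^r\,r^{-N}\cdot r^{j}\,.
\]
Summing over $J$ gives the claim.
\end{proof}

\subsection{Removing the weight}

\begin{proof}[Proof of Proposition \ref{prop:key}]
The left side of \eqref{eq:r} equals $r+\sum_i r/(a_i+r)$. It increases from $0$ to $\infty$ with slope at least $1$, so $r$ is well defined. We may assume $r\ge2$, since otherwise \eqref{eq:key} is trivial for $C\ge2$.

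Let $B:=\{x:|F(rI)-x|>\varepsilon x\}$ and $P:=\P(F(W)\in B)$. Write $1=D^{1/3}(D^{-1/2})^{2/3}$ with $D=\det(A+W)$. H\"older's inequality, followed by Lemma \ref{lem:identity}, gives
\begin{equation}\label{eq:holder}
P^3\le\E\det(A+W)\cdot\Big(\E\big[\det(A+\chi I)^{-1/2}\,\one_{\{F(\chi I)\in B\}}\big]\Big)^2\,.
\end{equation}
The last expectation is an integral over $y=\chi/r>0$, whose density is
\[
\frac{(r/2)^{N/2}}{\Gamma(N/2)}\,y^{N/2-1}e^{-ry/2}\,.
\]
If $|y-1|\le\varepsilon$, then $(1-\varepsilon)(A+rI)\preceq A+ryI\preceq(1+\varepsilon)(A+rI)$, and hence $F(ryI)\notin B$. So only $|y-1|>\varepsilon$ contributes. By the weighted arithmetic--geometric mean inequality and \eqref{eq:r},
\[
\frac{\det(A+ryI)}{\det(A+rI)}=\prod_{i=1}^p\frac{a_i+ry}{a_i+r}\ge\prod_{i=1}^py^{r/(a_i+r)}=y^{N-r}\,.
\]
Insert this bound and Lemma \ref{lem:det} into \eqref{eq:holder}. The factors $\det(A+rI)$ and $r^N$ cancel, leaving
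\[
P^3\le\frac{N!}{2^N\,\Gamma(N/2)^2}\bigg(\int_{y>0,\ |y-1|>\varepsilon}\big(ye^{1-y}\big)^{r/2-1}e^{1-y}\diff y\bigg)^2\,.
\]
By Stirling's formula, the prefactor is $O(N^{3/2})$. On the domain of integration, $y-1-\log y=\int_1^y\frac{v-1}{v}\diff v\ge\varepsilon^2/4$, that is, $ye^{1-y}\le e^{-\varepsilon^2/4}$. The integral in the display is therefore at most $e^{5/4}e^{-r\varepsilon^2/8}$. Taking cube roots proves \eqref{eq:key}.
\end{proof}

\section{Proofs for Section \ref{sec:linear}}\label{app:linear}

Let $M$ be as in \eqref{eq:M}, and from now on let $u:=\Sigma^{-1/2}s/\sqrt p$. Both $\|u\|$ and $\|M^{-1}\|$ are bounded uniformly in $p$.

\begin{lem}\label{lem:limits}
Under Assumption \ref{ass:1}, almost surely,
\begin{align*}
u^\top M^{-1}u&\to\frac\kappa\lambda\,\n_1\,,& u^\top M^{-2}u&\to\frac{\kappa^2}{\lambda^2}\,\frac{\n_2}{1-\gamma\m_2}\,,\\
\tfrac1p\tr M^{-1}&\to\frac\kappa\lambda\,\m_1\,,& \tfrac1p\tr M^{-2}&\to\frac{\kappa^2}{\lambda^2}\,\frac{\m_2}{1-\gamma\m_2}\,.
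\end{align*}
\end{lem}
\begin{proof}
Up to sign, these quantities are the values and derivatives at $t=0$ of
\[
\hat f(t):=u^\top(M+tI)^{-1}u\,,\qquad \hat g(t):=\tfrac1p\tr(M+tI)^{-1}\,,
\]
which are convex on $t>-\lambda/b$. By Assumption \ref{ass:1}, for $\omega>0$,
\begin{align*}
u^\top(\lambda\Sigma^{-1}+\omega I)^{-1}u&\to f(\omega):=\int\frac{\diff\nu_s(\xi)}{\lambda+\omega\xi}\,,\\
\tfrac1p\tr(\lambda\Sigma^{-1}+\omega I)^{-1}&\to g(\omega):=\int\frac{\xi\diff H(\xi)}{\lambda+\omega\xi}\,.
\end{align*}
At $\omega_0:=\lambda/\kappa$ we have
\begin{equation}\label{eq:values}
f=\n_1/\omega_0\,,\qquad f'=-\n_2/\omega_0^2\,,\qquad g=\m_1/\omega_0\,,\qquad g'=-\m_2/\omega_0^2\,.
\end{equation}
Put $c(\omega):=1/(1+\gamma g(\omega))$ and $t(\omega):=\omega-c(\omega)$. Equation \eqref{eq:silverstein} says that $c(\omega_0)=\omega_0$. Hence
\begin{equation}\label{eq:t}
t(\omega_0)=0\,,\qquad t'(\omega_0)=1-\gamma\m_2\ge1-\gamma\m_1>0\,.
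\end{equation}

\emph{Values.} Fix $\omega$ close enough to $\omega_0$ that $t=t(\omega)>-\lambda/b$, and write $c=c(\omega)$. Take $A=n(\lambda\Sigma^{-1}+tI)$ in Proposition \ref{prop:key}. The left side of \eqref{eq:r}, evaluated at $nc$, equals $nc\,(1+\gamma g(\omega)+o(1))=N+o(n)$. Its slope is at least $1$, so $r=nc+o(n)$. Therefore
\[
n(A+W)^{-1}=(M+tI)^{-1}\,,\qquad n(A+rI)^{-1}=\big(\lambda\Sigma^{-1}+(\omega+o(1))I\big)^{-1}\,.
\]
Apply \eqref{eq:key} to $u$ and to the $p$ coordinate vectors. For each $\varepsilon$, the total failure probability is at most $C(p+1)\sqrt Ne^{-r\varepsilon^2/12}$, which is summable in $p$ by \eqref{eq:regime}. The Borel--Cantelli lemma gives, almost surely,
\begin{equation}\label{eq:shifted}
\hat f(t(\omega))\to f(\omega)\,,\qquad \hat g(t(\omega))\to g(\omega)\,.
\end{equation}
The choice $\omega=\omega_0$ proves the two limits involving $M^{-1}$.

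\emph{Derivatives.} Take $\omega_-<\omega_0<\omega_+$ close to $\omega_0$, and let $t_\pm:=t(\omega_\pm)$. Then $t_-<0<t_+$ by \eqref{eq:t}, and convexity gives
\[
\frac{\hat f(t_-)-\hat f(0)}{t_-}\le\hat f'(0)\le\frac{\hat f(t_+)-\hat f(0)}{t_+}\,.
\]
Let $p\to\infty$ using \eqref{eq:shifted}, and then let $\omega_\pm\to\omega_0$ along sequences. We obtain $-u^\top M^{-2}u=\hat f'(0)\to f'(\omega_0)/t'(\omega_0)$ almost surely. The same argument applies to $\hat g$. Substituting \eqref{eq:values} and \eqref{eq:t} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
With $\hat u:=\Sigma^{-1/2}\hat s/\sqrt p$, we have
\begin{equation}\label{eq:moments}
\hat\mu/p=\hat u^\top M^{-1}u\,,\qquad \hat\sigma^2/p=\hat u^\top M^{-2}\hat u\,.
\end{equation}
By \eqref{eq:training}, $pn_1\|\hat u-u\|^2\sim\chi^2_p$, and Markov's inequality gives $\P(\chi_p^2>4p)\le e^{-p}\,\E e^{\chi_p^2/4}=(\sqrt2/e)^p$. So, almost surely, $\|\hat u-u\|^2\le4/n_1$ for all large $p$, and $\|\hat u-u\|\to0$. Replacing $\hat u$ by $u$ thus changes \eqref{eq:moments} by $o(1)$, and Lemma \ref{lem:limits} applies.
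\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
If $\nu_s\ne0$, Proposition \ref{prop:linear} gives $\hat d/\sqrt p\to\sqrt{2R_{\gamma,\lambda}}$ almost surely. If $\nu_s=0$ the same holds, because $|\hat d|/\sqrt p\le\|u\|\to0$ by \eqref{eq:moments} and Cauchy--Schwarz. Since $P_{FA}=Q(\tau_p/\hat\sigma)$ and $P_{MD}=Q((\hat\mu-\tau_p)/\hat\sigma)$,
\[
Q^{-1}(P_{FA})+Q^{-1}(P_{MD})=\hat d\,.
\]
When one error probability equals $\alpha$, the other equals $Q(\hat d-Q^{-1}(\alpha))$. Now \eqref{eq:rate} follows from the Gaussian tail estimate $\log Q(x)=-\frac12\max(x,0)^2+O(\log(2+|x|))$.
\end{proof}

\section{Proofs for Section \ref{sec:quadratic}}\label{app:quadratic}

Let $\ell_1,\dots,\ell_p\in(0,b/\lambda]$ be the eigenvalues of $M^{-1}$, and let $u_i$ be the coordinates of $u$ in a corresponding orthonormal eigenbasis. Under $\cH_j$, the statistic \eqref{eq:quadratic} has the law of $\sum_i\ell_i(z_i+j\sqrt p\,u_i)^2$, with independent standard Gaussian $z_i$. Hence
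\begin{equation}\label{eq:mgf}
\log\E\big[e^{\theta\hat T}\mid\cH_j\big]=\sum_{i=1}^p\Big(-\frac12\log(1-2\theta\ell_i)+j\,p\,u_i^2\,\frac{\theta\ell_i}{1-2\theta\ell_i}\Big)
\end{equation}
for $2\theta<\lambda_{\min}(M)$, and the left side is infinite for $2\theta>\lambda_{\min}(M)$.

\begin{proof}[Proof of Proposition \ref{prop:quadratic}]
Differentiating \eqref{eq:mgf} at $\theta=0$ gives
\[
\hat\mu_j=\tr M^{-1}+jp\,u^\top M^{-1}u\,,\qquad \hat\sigma_j^2=2\tr M^{-2}+4jp\,u^\top M^{-2}u\,.
\]
Apply Lemma \ref{lem:limits}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quadratic}]
Fix a realization of the training sets for which the limits in Proposition \ref{prop:quadratic} and Assumption \ref{ass:2} hold.

\emph{Miss detection.} The $\ell_i$ and $\|u\|$ are bounded, so for $j=1$ the sum \eqref{eq:mgf} equals $\theta\hat\mu_1+\frac12\theta^2\hat\sigma_1^2+O(p|\theta|^3)$, uniformly for $|\theta|\le\lambda/(4b)$. Take $\theta=\zeta/\hat\sigma_1$ with $\zeta\in\R$ fixed. As $\hat\sigma_1^2/p$ has a positive limit, the moment generating function of $(\hat T-\hat\mu_1)/\hat\sigma_1$ under $\cH_1$ tends to $e^{\zeta^2/2}$. This variable is thus asymptotically standard Gaussian, and $P_{MD}\to\beta$.

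\emph{False alarm.} Let $2\theta<T$, and choose $T'$ with $\max(0,2\theta)<T'<T$. The interval $[T',\infty)$ eventually contains the spectrum of $M$, and on it the functions $1/\xi$ and $\log(1-2\theta/\xi)$ are bounded and continuous. Weak convergence therefore gives $\fs(0)=\mu_{0,\infty}$ and, by \eqref{eq:mgf} and Fubini's theorem,
\[
\Lambda^{(0)}(\theta)=-\frac12\int\log\Big(1-\frac{2\theta}{\xi}\Big)\diff\nu(\xi)=\frac12\int_0^{2\theta}\fs(z)\diff z\,.
\]
For $2\theta>T$ we have $\Lambda^{(0)}(\theta)=\infty$. The value at $T/2$ is at least the left limit, since $\Lambda^{(0)}$ is nondecreasing, so it does not affect $I^{(0)}$. As $\fs$ is increasing on $(-\infty,T)$ and $\fs(0)\le\mu_{1,\infty}$,
\[
I^{(0)}(\mu_{1,\infty})=\sup_{0\le2\theta<T}\frac12\int_0^{2\theta}\big(\mu_{1,\infty}-\fs(z)\big)\diff z=\frac12\int_0^T\big(\mu_{1,\infty}-\fs(z)\big)_+\diff z\,.
\]
The last integral is the area of $\{(z,y):0<z<T,\ \fs(z)<y<\mu_{1,\infty}\}$. The slice of this set at height $y\in(\mu_{0,\infty},\mu_{1,\infty})$ has length $\underline\fs^{[-1]}(y)$, and all other slices are empty. This proves the formula for $I^{(0)}(\mu_{1,\infty})$.

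Finally, Markov's inequality gives $P_{FA}\le e^{-\theta\tau_p}\,\E[e^{\theta\hat T}\mid\cH_0]$ for $\theta\ge0$, and $\tau_p/p\to\mu_{1,\infty}$. Hence
\[
\limsup_{p\to\infty}\frac1p\log P_{FA}\le-\big(\theta\mu_{1,\infty}-\Lambda^{(0)}(\theta)\big)\,.
\]
Optimizing over $0\le2\theta<T$ completes the proof.
\end{proof}

\begin{rmk}[Computing $\fs$]
In \cite{cbb26}, $\fs$ is computed from the equation of Silverstein and Bai \cite{sb95},
\[
\fs(z)=\int\Big(\frac\lambda\xi-z+\frac1{1+\gamma\fs(z)}\Big)^{-1}\diff H(\xi)\,,\qquad \operatorname{Im}z>0\,.
\]
This equation also follows from our argument. By \eqref{eq:shifted}, $\fs(-t(\omega))=g(\omega)$ for $\omega$ near $\omega_0$, which is the equation at $z=-t(\omega)$. By \eqref{eq:t}, these points fill a real neighborhood of $0$. Both sides are analytic near $0$ and on the upper half-plane, where the expression in parentheses has imaginary part at most $-\operatorname{Im}z$. The identity theorem then extends the equation to the upper half-plane.
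\end{rmk}

\end{document}
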